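# Sharp thresholds for optimal lattices in a grid cells model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information of a module of grid cells with periodic Gaussian tuning curves of parameter $\alpha$, as a function of the unit density lattice. For certain radial distributions of phases, Bétermin stated that each other planar lattice carries more information than the triangular one once $\alpha$ is small enough, depending on that lattice. We prove a uniform and global result in dimensions $2\le d\le 8$ and $d=24$. For every nontrivial radial distribution on a ball of radius $R$, the dual of the densest lattice packing is the unique minimizer when $\alpha$ is below a threshold depending only on $d$ and $R$. For $d\le4$ the best threshold is asymptotic, as $R\to\infty$, to an explicit multiple of $R^{-(5-d)/4}$. In the other listed dimensions it is bounded below independently of $R$, and for small planar fields it lies between $1$ and $1.05$. We also show that the functional never has a maximizer, which disproves Bétermin's conjecture. In the listed dimensions, for $R$ below the packing radius and $\alpha$ large, the densest lattice is nevertheless the unique maximizer among lattices whose firing fields do not overlap.

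## 1. Introduction and setting

### 1.1. Presentation of the problem

When an animal explores a plane, each of its grid cells fires near the sites of an approximately triangular lattice [8]. Mathis, Stemmler and Herz [14] proposed to explain this pattern by the accuracy with which position can be decoded. For compactly supported tuning curves, this leads to the packing problem. Bétermin [1] considered periodized Gaussians instead.

Let $d\ge2$ and let $\mathcal L_d(1)$ be the set of lattices of covolume one in $\mathbb R^d$. Given $\alpha>0$ and a distribution of phases $\mu$, the Fisher information of [1] is
$$
\mathcal F^\alpha_\mu(L)=\int\mathcal Q_L^\alpha\,d\mu,\qquad 
\mathcal Q_L^\alpha(y)=\Big|\nabla_y\sqrt{\theta_{L+y}(\alpha)}\Big|^2,\qquad 
\theta_{L+y}(\alpha)=\sum_{p\in L}e^{-\pi\alpha|p+y|^2}.
$$
Throughout, $\mu$ is finite, positive and not concentrated at the origin. An atom at the origin can be discarded, since $\mathcal Q_L^\alpha(0)=0$.

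We write $L^*$ for the dual lattice, $\lambda_1(L)$ for the length of a shortest nonzero vector, and $\ell=\max_{\mathcal L_d(1)}\lambda_1\ge1$. For
$$d\in\mathcal D:=\{2,3,4,5,6,7,8,24\},$$
this maximum is attained by a unique lattice $\mathsf P$ [5, 7, 17]. It is $\mathsf A_2$, $\mathsf D_3$ (FCC), $\mathsf D_4$, $\mathsf D_5$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$ or the Leech lattice, scaled to covolume one. Uniqueness is always meant up to isometry.

### 1.2. Some known results on optimal lattices

Montgomery [15] proved that $\mathsf A_2$ uniquely minimizes $\theta_L(\alpha)$ for every $\alpha$. Dimensions 8 and 24 are settled in [6], and dimensions 3 and 4 are treated in the recent preprints [12]. Luo and Wei [11] proved a stronger planar inequality, which we use in Section 5.2. Averages of $\theta_{L+y}$ against radial measures were studied in [2, 3], where it was also observed numerically that $\mathsf A_2$ can lose its local minimality for large discs. All these energies are linear in the theta function, whereas $\mathcal F_\mu^\alpha$ is not.

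The closest result is [1, Theorem 1.2]. It concerns radial measures on a disc which are sufficiently shrunk or have a completely monotone density. It states that each fixed $L\neq\mathsf A_2$ satisfies $\mathcal F^\alpha_\mu(L)>\mathcal F^\alpha_\mu(\mathsf A_2)$ for $\alpha$ below a threshold depending on $L$. It therefore does not identify a minimizer for any value of $\alpha$. In dimension 3 the comparison is only local, around the BCC lattice $\mathsf D_3^*$. The theorem also excludes a maximizer when $\alpha$ and the support of $\mu$ are small.

The argument in [1] replaces the squared mean of a discrete Gaussian by a nonzero constant. This mean, which is $v/(\alpha u)$ in the notation of Section 2, tends to zero at an exponential rate depending on $L$. We therefore use none of the statements of [1].

For narrow Gaussians, Cho and Jang [4, Theorem C] recently studied a Fisher volume integrated over a whole flat two-torus. They show that its maximizers, among tori with systole bounded below, converge to the hexagonal torus.

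### 1.3. The small $\alpha$ case

For an integer $n\ge d$, let $\sigma_{n,r}$ be the projection to $\mathbb R^d$ of the uniform probability measure on the sphere of radius $r$ in $\mathbb R^n$. For $0<R\le\infty$, let $\mathcal M_n(R)$ be the set of mixtures
$$\mu=\int\sigma_{n,r}\,d\psi(r),$$
where $\psi\ne0$ is a finite positive measure on the radii $0<r\le R$. For $n>d$, the density of $\sigma_{n,r}$ is proportional to $(r^2-|y|^2)^{(n-d-2)/2}$ on the ball $B_r$. Hence:

- $\mathcal M_d(R)$ consists of all radial measures on $\overline B_R\setminus\{0\}$;
- $\mathcal M_{d+2}(R)$ consists of the radially nonincreasing densities on $B_R$;
- $\mathcal M_{d+4}(\infty)$ contains all integrable densities $\rho(|y|^2)$ with $\rho$ convex on $(0,\infty)$, in particular the completely monotone ones.

**Definition.** For $d\in\mathcal D$, the threshold $\alpha_*(R)=\alpha_*(d,n,R)$ is the supremum of the $a\ge0$ such that $\mathsf P^*$ is the unique minimizer of $\mathcal F_\mu^\alpha$ in $\mathcal L_d(1)$ for all $0<\alpha<a$ and all $\mu\in\mathcal M_n(R)$.

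Set
$$\nu=\frac{5-n}2,\qquad \phi=\frac{(n-1)\pi}4,\qquad \Omega_n=\Gamma(n/2)\,\pi^{-n/2}.$$

**Theorem 1.1 (Global minimality and its threshold).** *Let $d\in\mathcal D$ and $n\ge d$.*

1. *There is $c=c(d,n)>0$ such that $\alpha_*(R)\ge c(1+R)^{-(5-n)/4}$ for all finite $R$ if $n\le4$, and $\alpha_*(\infty)\ge c$ if $n\ge5$.*

2. *If $n\le4$, then*
$$\lim_{R\to\infty}R^{(5-n)/4}\,\alpha_*(R)=\kappa:=\frac{2\,\ell^{\,2-\nu/2}}{\sqrt{\Omega_nM}},$$
*where $h=2^{d-2}$ and*
$$M=3^{\nu/2}h+\max_{x\in\mathbb R}\big[h\cos(x-\phi)-2^\nu\cos(2x-\phi)\big].$$

3. *Let $d=n=2$. There is $R_0>0$ such that $\mathsf A_2$ is the unique minimizer for all $\alpha\le1$ and all $\mu\in\mathcal M_2(R_0)$. On the other hand, $\alpha_*(R)\le1.05$ for every $R$.*

Item 1 contains the comparison statements of [1, Theorem 1.2]. The threshold no longer depends on the competing lattice, every radial measure on a ball is allowed, and the minimality of the BCC lattice becomes global. For large $R$, item 2 gives the following values.

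| dimension | measures | optimal lattice | $\alpha_*(R)\sim$ |
|---|---|---|---|
| 2 | radial | triangular | $1.65\,R^{-3/4}$ |
| 2 | nonincreasing densities | triangular | $3.72\,R^{-1/4}$ |
| 3 | radial | BCC | $2.26\,R^{-1/2}$ |
| 4 | radial | $\mathsf D_4$ | $2.63\,R^{-1/4}$ |

### 1.4. Maximizers

Conjecture 1.5 of [1] asserts that $\mathsf A_2$ and $\mathsf D_3$ maximize $\mathcal F_\mu^{10/\pi}$ when $\mu$ is uniform on a ball of radius at most $\ell/2$. The next result disproves it.

**Theorem 1.2 (Non-existence of a maximizer).** *For all $d\ge2$, all $\alpha>0$ and all $\mu$, radial or not, $\sup_{\mathcal L_d(1)}\mathcal F_\mu^\alpha=+\infty$.*

The expected conclusion is recovered for narrow Gaussians if the firing fields $p+B_R$, $p\in L$, are required to be disjoint.

**Theorem 1.3 (Maximality for non-overlapping fields).** *Let $d\in\mathcal D$ and $0<R<\ell/2$. There is $\alpha_1(d,R)$ such that, for all $\alpha\ge\alpha_1$ and all $\mu\in\mathcal M_d(R)$, the lattice $\mathsf P$ is the unique maximizer of $\mathcal F_\mu^\alpha$ in $\{L\in\mathcal L_d(1):\lambda_1(L)\ge2R\}$.*

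### 1.5. Volume-stationary lattices

Theorem 1.4 of [1] states that, for radial compactly supported $\mu$, a lattice is critical at all scales exactly when all its layers are strongly eutactic, that is, spherical 2-designs. By scaling, criticality at all scales means criticality for all $\alpha$. We derive criticality from the automorphism group instead, because the design condition is not sufficient in general.

**Proposition 1.4 (Strong eutaxy does not imply criticality).** *All layers of $\mathsf E_8\oplus\mathsf D_{16}^+$ are strongly eutactic. However, if $\mu$ is uniform on $B_R\subset\mathbb R^{24}$ and $R$ lies outside a discrete set, then for every sufficiently small $\alpha$ this lattice is not a critical point of $\mathcal F_\mu^\alpha$.*

### 1.6. Conclusion and open problems

In the dimensions of $\mathcal D$, wide tuning curves make the dual of the densest lattice the worst code, and narrow ones make the densest lattice the best non-overlapping code. The constants $c$, $R_0$ and $\alpha_1$ are not explicit. In particular, we do not decide whether the conclusion of Theorem 1.3 holds at $\alpha=10/\pi$. It also remains to compute $\alpha_*(R)$ for intermediate radii.

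**Plan of the paper.** Section 2 contains preliminaries and the proof of Theorem 1.2. Section 3 gives a lower bound valid for all lattices. Theorem 1.1 is proved in Sections 4 and 5, Theorem 1.3 in Section 6, and Proposition 1.4 in Section 7.

## 2. Dual formula and proof of Theorem 1.2

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $d$ and $n$. Put $t=1/\alpha$, $\Lambda=L^*$, $w_q=e^{-\pi t|q|^2}$ and
$$u(y)=\sum_{q\in\Lambda}w_q\cos(2\pi q\cdot y),\qquad v(y)=\sum_{q\in\Lambda}w_q\,q\sin(2\pi q\cdot y).$$
Poisson summation gives $\theta_{L+y}(\alpha)=t^{d/2}u(y)$, so that $0<u\le u(0)$. With $\bar r=\min(r,1)$, we obtain
$$
\mathcal F^\alpha_{\sigma_{n,r}}(L)=\pi^2t^{d/2}\,\bar r^2\,\Phi_{t,r}(\Lambda),\qquad 
\Phi_{t,r}(\Lambda):=\frac1{\bar r^2}\int\frac{|v|^2}{u}\,d\sigma_{n,r}. \tag{2.1}
$$
We will often use
$$|\sin(2\pi q\cdot y)|\le2\pi|q|\,\bar r\qquad\text{for }|q|\ge1,\ |y|\le r. \tag{2.2}$$

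For $d\in\mathcal D$, a *competitor* for $(t,r)$ is a lattice $\Lambda\in\mathcal L_d(1)$, not isometric to $\mathsf P$, with $\Phi_{t,r}(\Lambda)\le\Phi_{t,r}(\mathsf P)$. If there is no competitor for any $r\le R$, then integration in $r$ shows that $\mathsf P^*$ is the unique minimizer for every $\mu\in\mathcal M_n(R)$.

The Fourier transform of $\sigma_{n,r}$ is $j_n(r|\xi|)$, where
$$j_n(\rho)=\Gamma(n/2)(\pi\rho)^{1-n/2}J_{n/2-1}(2\pi\rho).$$
This function is entire and even, with $j_n(0)=1$. The classical Bessel asymptotics give
$$
|j_n|+|j_n'|+|j_n''|\le C(1+\rho)^{\nu-2},\qquad 
j_n''(\rho)=-4\pi^2\Omega_n\rho^{\nu-2}\big(\cos(2\pi\rho-\phi)+O(1/\rho)\big), \tag{2.3}
$$
the second formula as $\rho\to\infty$.

For $d\in\mathcal D$, let $\mathsf S$ be the set of shortest vectors of $\mathsf P$ and $G$ its automorphism group. The group $G$ is irreducible on $\mathbb R^d$ and transitive on $\mathsf S$ [7]. By Voronoi's theorem [13], $\mathsf P$ is perfect: no nonzero quadratic form vanishes on $\mathsf S$. Let $\mathrm{Sym}_0$ be the space of traceless symmetric matrices, with the Frobenius norm and the action of $G$ by conjugation. The following lemma is standard (compare [13, 16]).

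**Lemma 2.1.** *Let $d\in\mathcal D$.*

(a) *A $G$-invariant $C^1$ function on $\mathrm{Sym}_0$ has zero gradient at $0$.*

(b) *For $X\in\mathrm{Sym}_0$, we have $\sum_{q\in\mathsf S}q\cdot Xq=0$ and $\min_{q\in\mathsf S}q\cdot Xq\le-c\|X\|$.*

(c) *If $\Lambda\in\mathcal L_d(1)$ and $\lambda_1(\Lambda)^2\ge\ell^2-\delta$ with $\delta$ small, then $\Lambda$ is isometric to $e^H\mathsf P$ for some $H\in\mathrm{Sym}_0$ with $\|H\|\le C\delta$.*

*Proof.* (a) The gradient is a symmetric matrix commuting with $G$. It is therefore scalar, and being traceless it vanishes.

(b) The identity is (a) applied to a linear function. The inequality follows from it by perfection and homogeneity.

(c) Mahler's compactness theorem, the uniqueness of $\mathsf P$ and polar decomposition give such an $H$ with $H\to0$ as $\delta\to0$. By (b),
$$\ell^2-\delta\le\min_{q\in\mathsf S}|e^Hq|^2\le\ell^2-2c\|H\|+C\|H\|^2. \qquad\square$$

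*Proof of Theorem 1.2.* As in [1], we use degenerate orthorhombic lattices. We may assume that $\mu(\{y_d\ne0\})>0$. For $L_\varepsilon=\varepsilon\mathbb Z^{d-1}\times\varepsilon^{1-d}\mathbb Z$, the theta function factors as $f_\varepsilon(y_1,\dots,y_{d-1})\,g_\varepsilon(y_d)$.

As $\varepsilon\to0$, Riemann sums give $\varepsilon^{d-1}f_\varepsilon\to\alpha^{-(d-1)/2}$, while $g_\varepsilon\to e^{-\pi\alpha y_d^2}$ in $C^1_{\rm loc}$. Hence
$$\mathcal Q^\alpha_{L_\varepsilon}\ge \frac{f_\varepsilon\,(g_\varepsilon')^2}{4g_\varepsilon}\to\infty$$
wherever $y_d\neq0$, and Fatou's lemma concludes the proof. $\square$

## 3. A lower bound for all lattices

In this section $d\ge2$ is arbitrary. We must exclude that the waves forming $v$ nearly cancel on a sphere, uniformly in its radius and in the lattice.

**Lemma 3.1.** *Let $S=-S$ be a nonempty subset of $\{1/8\le|q|\le2\ell\}$ with mutual distances at least $1/8$, and let $b:S\to[0,\infty)$ be even. Then, for all $r>0$,*
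$$\Big\|\sum_{q\in S}b_q\,q\sin(2\pi q\cdot y)\Big\|_{L^2(\sigma_{n,r})}\ge c\,\bar r\max_S b.$$

*Proof.* The measure $\sigma_{n,r}$ is an average of the $\sigma_{d,\rho r}$, with $\rho\in(0,1]$ following a law independent of $r$. Since $\min(\rho r,1)\ge\rho\bar r$, it suffices to treat $n=d$.

Suppose that the bound fails along a sequence with $\max b=1$. After extraction, $S$ has constant cardinality, its points and weights converge, and $r\to r_\infty\in[0,\infty]$.

If $r_\infty=0$, the norm divided by $r$ tends to the $L^2$ norm of $2\pi\sum b_q\,q\,(q\cdot y)$ on the unit sphere. This is nonzero, because the linear map has positive trace.

If $r_\infty=\infty$, the squared norm is $\sum b_qb_{q'}\,(q\cdot q')\,j_d(r|q-q'|)$, which tends to $\sum b_q^2|q|^2>0$.

Otherwise, a nontrivial combination $\sum c_qe^{2\pi iq\cdot y}$ vanishes on the sphere of radius $r_\infty$. Choose a plane through $0$ on which the $q$ have distinct projections $\zeta_q$, and identify it with $\mathbb C$. Then
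$$\sum_q c_q\exp\big(\pi ir_\infty(\bar\zeta_qz+\zeta_q/z)\big)=0$$
for $|z|=1$, hence for all $z\neq0$. Let $z\to\infty$ along a ray on which the numbers $\mathrm{Re}(i\bar\zeta_qz)$ are distinct. A single nonzero term dominates, which is a contradiction. $\square$

**Proposition 3.2.** *For $t\ge C$, $r>0$ and $\Lambda\in\mathcal L_d(1)$,*
$$\Phi_{t,r}(\Lambda)\ge c\exp\big(-2\pi t\max(\lambda_1(\Lambda),3/4)^2\big).$$

*Proof.* As in Lemma 3.1, we may take $n=d$. Norms are taken in $L^2(\sigma_{d,r})$, and $\lambda_1=\lambda_1(\Lambda)$.

*Case 1: $\lambda_1\ge1/8$.* Here $u\le C$. By Lemma 3.1, the terms of $v$ with $|q|\le2\ell$ have total norm at least $c\bar re^{-\pi t\lambda_1^2}$. By (2.2), the others contribute at most $C\bar re^{-4\pi t\ell^2}$. Since $\lambda_1\le\ell$, the bound follows.

*Case 2: $\lambda_1<1/8$.* Let $N=\#\{q\in\Lambda:|q|\le1/4\}$. A set of diameter at most $1/4$ contains at most $N$ lattice points. Thus
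$$\sum_{q\in\Lambda}(1+|q|^2)e^{-\pi|q|^2}\le CN,\qquad\text{and so}\qquad u\le CN. \tag{3.1}$$
Let $\lambda_d$ be the last successive minimum. Hadamard's inequality gives $\lambda_1\lambda_d^{d-1}\ge1$. Hence $\lambda_d\ge1$ and $N\le C\lambda_1^{-d}\le C\lambda_d^{d(d-1)}$.

Choose a linear hyperplane $E$ containing all lattice vectors shorter than $\lambda_d$, and let $v_0$ be the part of $v$ indexed by $\Lambda\cap E$. For $t\ge2$, (2.2) and (3.1) give
$$\|v-v_0\|\le C\bar rNe^{-\pi(t-1)\lambda_d^2}\le C\bar re^{-\pi t}. \tag{3.2}$$

The field $v_0$ depends only on the projection $x$ of $y$ to $E$. The law of $x$ has density at least $cr^{1-d}$ on $\{|x|<r\}$, and we bound this density from below by a suitable kernel.

Let $\mathcal K(|x|)$ be the self-convolution of the indicator function of $B_{1/2}$ in $\mathbb R^{d+1}$. It is bounded and vanishes for $|x|\ge1$. Let $\gamma_k(|\xi|)$ be the Fourier transform of $\mathcal K(|x|)$, viewed as a function on $\mathbb R^k$. Then $\gamma_{d+1}\ge0$ and $\gamma_{d+1}(0)>0$. The classical identity $\gamma_{d-1}'(\rho)=-2\pi\rho\,\gamma_{d+1}(\rho)$ shows that $\gamma:=\gamma_{d-1}$ is nonincreasing, with
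$$\gamma(0)-\gamma(\rho)\ge c\min(\rho,1)^2.$$
Now
$$
\|v_0\|^2\ge c\int_E|v_0(x)|^2\,\frac{\mathcal K(|x|/r)}{r^{d-1}}\,dx
=\frac c2\sum_{q,q'\in\Lambda\cap E}w_qw_{q'}\,(q\cdot q')\big[\gamma(r|q-q'|)-\gamma(r|q+q'|)\big].
$$
Every term is nonnegative, because $q\cdot q'\ge0$ exactly when $|q-q'|\le|q+q'|$. Keeping only the diagonal, we get
$$\|v_0\|^2\ge c\sum_{q\in\Lambda\cap E}w_q^2|q|^2\min(r|q|,1)^2.$$

Some multiple $q_0$ of a shortest vector has length in $[3/8,1/2]$. The $N$ lattice vectors $q_0+q$ with $|q|\le1/4$ have length in $[1/8,3/4]$, and hence lie in $E$. Therefore
$$\|v_0\|^2\ge cN\bar r^2e^{-2\pi t(3/4)^2}.$$
For large $t$, (3.2) gives $\|v\|\ge\|v_0\|/2$, and we divide by $u\le CN$. $\square$

**Corollary 3.3.** *Let $d\in\mathcal D$. There is $K=K(d,n)$ such that, for $t\ge C$ and all $r>0$, every competitor is isometric to $e^{X/t}\mathsf P$ with $X\in\mathrm{Sym}_0$ and $0<\|X\|\le K$.*

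*Proof.* For the lattice $\mathsf P$ and large $t$, we have $u\ge1/2$ and, by (2.2), $|v|\le C\bar re^{-\pi t\ell^2}$ on $\overline B_r$. So $\Phi_{t,r}(\mathsf P)\le Ce^{-2\pi t\ell^2}$. By Proposition 3.2, a competitor satisfies $\lambda_1^2\ge\ell^2-C/t$, and Lemma 2.1(c) applies. $\square$

## 4. Expansion near the densest lattice and proof of Theorem 1.1(1)

On the ball $\{X\in\mathrm{Sym}_0:\|X\|\le K\}$, consider the $G$-invariant function
$$\Psi(X)=e^{2\pi t\ell^2}\,\Phi_{t,r}(e^{X/t}\mathsf P).$$
All $C^2$ norms below are taken on this ball. In the variable $x=e^{X/t}y$,
$$u=\sum_{q\in\mathsf P}w_q(X)e^{2\pi iq\cdot x},\qquad 
v=-i\sum_{q\in\mathsf P}w_q(X)\,e^{X/t}q\;e^{2\pi iq\cdot x},$$
where $w_q(X)=\exp(-\pi t|e^{X/t}q|^2)$. We have
$$t|e^{X/t}q|^2=t|q|^2+2q\cdot Xq+O(|q|^2/t)\quad\text{in }C^2,$$
and in particular $\|w_q\|_{C^2}\le Ce^{-(\pi t-C)|q|^2}$.

We work in the Banach algebra of series $\sum_{k\in\mathsf P}f_k(X)e^{2\pi ik\cdot x}$ with norm $\sum(1+|k|)^2\|f_k\|_{C^2}$. In this algebra, as $t\to\infty$,
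$$u=1+O(e^{-ct}),\qquad e^{\pi t\ell^2}v=-i\sum_{q\in\mathsf S}a_q(X)\,q\,e^{2\pi iq\cdot x}+O(1/t),\qquad a_q(X):=e^{-2\pi q\cdot Xq}.$$
Inverting $u$ by a Neumann series, we obtain
$$e^{2\pi t\ell^2}\frac{|v|^2}u=\sum_{k\in\mathsf P}c_k(X)e^{2\pi ik\cdot x},$$
where
$$
\sum_k(1+|k|)^2\|c_k-c_k^0\|_{C^2}\le\frac Ct,\qquad 
c_k^0(X):=-\sum_{\substack{q,q'\in\mathsf S\\q+q'=k}}a_q(X)a_{q'}(X)\;q\cdot q'. \tag{4.1}
$$
Evaluation at $x=0$ gives $\sum c_k=\sum c_k^0=0$. Integrating against $\sigma_{n,r}$, we therefore find
$$
\Psi=\sum_{k\ne0}c_k\chi_k,\qquad \chi_k(X)=\frac{j_n(r\rho_k)-1}{\bar r^2},\qquad \rho_k=|e^{X/t}k|. \tag{4.2}
$$

For $i=1,2$, we have $\|D^i\rho_k\|\le C|k|t^{-i}$. When $r\le1$ we use $|j_n'(\rho)|\le C\rho$ and $|j_n''|\le C$. When $r\ge1$ we use (2.3) and $\nu\le3/2$. In both cases,
$$
|\chi_k|\le C|k|^2,\qquad \|D^i\chi_k\|\le C|k|^2\,t^{-i}(1+r)^{\nu-2+i}\quad(i=1,2). \tag{4.3}
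$$

*Proof of Theorem 1.1(1).* Set
$$\varepsilon=t^{-1}(1+r)^{\max(\nu,0)/2}\ge 1/t.$$
It suffices to exclude competitors when $\varepsilon$ is below a constant. Since $\nu-1\le\nu/2$, (4.3) gives $\|\chi_k-\chi_k(0)\|_{C^2}\le C|k|^2\varepsilon$. Put
$$\Psi_0(X)=\sum_{k\neq0}c_k^0(X)\chi_k(0).$$
By (4.1) and (4.2), $\|\Psi-\Psi_0\|_{C^2}\le C\varepsilon$. Both functions are $G$-invariant, so Lemma 2.1(a) and Taylor's formula give
$$\Psi(X)-\Psi(0)\ge\Psi_0(X)-\Psi_0(0)-C\varepsilon\|X\|^2. \tag{4.4}$$

Next, $\Psi_0(X)=\mathcal B(a(X))$, where
$$\mathcal B(b)=\frac1{\bar r^2}\int\Big|\sum_{q\in\mathsf S}b_q\,q\sin(2\pi q\cdot y)\Big|^2d\sigma_{n,r}(y).$$
The quadratic form $\mathcal B$ is nonnegative, hence convex, and it is invariant under $G$. As $G$ is transitive on $\mathsf S$, averaging over $G$ gives
$$\mathcal B(a(X))\ge\bar a(X)^2\,\mathcal B(\mathbf 1),$$
where $\bar a$ is the mean of the $a_q$. Lemma 2.1(b) and the inequality $e^z\ge1+z+\frac12\max(z,0)^2$ show that
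$$\bar a(X)\ge1+c\|X\|^2. \tag{4.5}$$
Finally, $\Psi_0(0)=\mathcal B(\mathbf 1)\ge c$ by Lemma 3.1. So (4.4) becomes
$$\Psi(X)-\Psi(0)\ge(c-C\varepsilon)\|X\|^2.$$
By Corollary 3.3, there is no competitor when $\varepsilon$ is small. $\square$

## 5. Large and small firing fields

### 5.1. Proof of Theorem 1.1(2)

Here $d\le n\le4$, so that $\nu>0$. For a unit matrix $Y\in\mathrm{Sym}_0$, write
$$Y[k]=\frac{k\cdot Yk}{|k|^2},\qquad \Sigma(Y)=\sum_{q\in\mathsf S}Y[q]^2\ge c.$$

*Step 1: the Hessian.* Let $t,r\to\infty$ with $r^\nu/t^2$ bounded. By (4.1) and (4.3), replacing $c_k$ by $c_k^0$ in (4.2) changes $\Psi$ by $O(1/t)$ in $C^2$. For the finitely many remaining $k$, we have $\chi_k\to-1$ and $D\chi_k\to0$ uniformly. In particular,
$$\Psi\to c_0^0=\ell^2\sum_{q\in\mathsf S}a_q^2\quad\text{uniformly}. \tag{5.1}$$
Moreover, $t\,\partial_Y\rho_k\to|k|\,Y[k]$, so (2.3) yields
$$\partial_Y^2\chi_k=-4\pi^2\Omega_n\frac{(r|k|)^\nu}{t^2}\,Y[k]^2\cos(x_k-\phi)+o(1),\qquad x_k:=2\pi r\rho_k.$$
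If in addition $X\to0$, we obtain, uniformly in $Y$,
$$
\partial_Y^2\Psi(X)=16\pi^2\ell^6\,\Sigma(Y)-4\pi^2\Omega_n\frac{r^\nu}{t^2}\,W+o(1), \tag{5.2}
$$
where
$$W=\sum_{k\ne0}c_k^0(0)\,|k|^\nu\,Y[k]^2\cos(x_k-\phi).$$

*Step 2: the oscillating sum.* We list the ordered pairs $(q,q')$ of (4.1) which contribute to $W$. The pair $(q,q)$ has coefficient $-\ell^2$, at $k=2q$. Every other contributing pair makes an angle of $60^\circ$ or $120^\circ$, and lies in a unique regular hexagon $\mathcal H\subset\mathsf S$ centred at $0$.

The pairs in $\mathcal H$ give the coefficient $\ell^2$ at each vertex of $\mathcal H$. They give the coefficient $-\ell^2$ at each vertex of the hexagon $\mathcal H'$ formed by the sums of adjacent vertices, which have length $\sqrt3\,\ell$. In $\mathsf A_2$, $\mathsf D_3$ and $\mathsf D_4$, each element of $\mathsf S$ belongs to $h=1$, $2$ and $4$ hexagons respectively. Since $x_{2q}=2x_q$,
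$$
\frac W{\ell^{2+\nu}}=\sum_{q\in\mathsf S}Y[q]^2\big[h\cos(x_q-\phi)-2^\nu\cos(2x_q-\phi)\big]-3^{\nu/2}\sum_{\mathcal H}\sum_{k\in\mathcal H'}Y[k]^2\cos(x_k-\phi).
$$

In the plane of $\mathcal H$, the function $Y[\cdot]^2$ is a trigonometric polynomial of degree at most $4$ in the polar angle. Its sums over $\mathcal H$ and $\mathcal H'$ are therefore equal, whence
$$\sum_{\mathcal H}\sum_{k\in\mathcal H'}Y[k]^2=h\,\Sigma(Y).$$
It follows that $W\le\ell^{2+\nu}M\,\Sigma(Y)$. By (5.2) and the definition of $\kappa$,
$$\partial_Y^2\Psi(X)\ge16\pi^2\ell^6\,\Sigma(Y)\Big(1-\frac{r^\nu}{\kappa^2t^2}\Big)+o(1). \tag{5.3}$$
At $X=0$ we have exactly $W=\ell^{2+\nu}\,\Pi(2\pi\ell r)\,\Sigma(Y)$, where
$$\Pi(x)=h\cos(x-\phi)-2^\nu\cos(2x-\phi)-3^{\nu/2}h\cos(\sqrt3\,x-\phi).$$

*Step 3: lower bound for the threshold.* Fix $0<\eta<1$. Suppose that there are competitors for $(t_i,r_i)$, with
$$r_i\le R_i\to\infty,\qquad 1/t_i\le\eta\kappa R_i^{-\nu/2}.$$
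Then $t_i\to\infty$, and item 1 forces $r_i\to\infty$. By Corollary 3.3, the competitors correspond to matrices $X_i$ with $0<\|X_i\|\le K$ and $\Psi(X_i)\le\Psi(0)$.

Since $c_0^0(X)\ge\bar a(X)^2c_0^0(0)$, (4.5) and (5.1) imply $X_i\to0$. For large $i$, (5.3) then shows that $\Psi$ is strictly convex on the segment $[0,X_i]$. Its derivative at $0$ vanishes, so $\Psi(X_i)>\Psi(0)$, which is a contradiction. Hence $\liminf R^{\nu/2}\alpha_*(R)\ge\kappa$.

*Step 4: upper bound for the threshold.* Fix $\eta>1$ and take $\alpha=\eta\kappa R^{-\nu/2}$. The flow $x\mapsto(x,\sqrt3\,x)$ on $(\mathbb R/2\pi\mathbb Z)^2$ is minimal. So, for each $\delta>0$, the set $\{\Pi>M-\delta\}$ meets every interval of some fixed length. We can thus choose $r\le R$ with $r/R\to1$ and $\Pi(2\pi\ell r)\to M$ as $R\to\infty$. Then (5.2) gives
$$\partial_Y^2\Psi(0)=16\pi^2\ell^6\,\Sigma(Y)(1-\eta^2)+o(1)<0$$
for all $Y$ and large $R$. Thus $\mathsf P^*$ is a strict local *maximizer* for $\sigma_{n,r}\in\mathcal M_n(R)$, and $\alpha_*(R)\le\eta\kappa R^{-\nu/2}$. $\square$

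### 5.2. Proof of Theorem 1.1(3)

Let $d=n=2$. By item 1, there is $t_1$ such that no competitor exists for $t\ge t_1$ and $r\le1$. We may therefore assume $t\in[1,t_1]$, and constants may depend on $t_1$. Put
$$\Theta(\Lambda)=\sum_{q\in\Lambda}w_q,\qquad T(\Lambda)=\sum_{q\in\Lambda}w_q\,q\otimes q,\qquad \tau=\operatorname{tr}T,\qquad \beta=\frac{\tau(\mathsf A_2)}{\Theta(\mathsf A_2)}.$$
We use two known results on $\mathcal L_2(1)$.

- Montgomery [15]: $\mathsf A_2$ is the unique minimizer of $\Theta$.
- Luo and Wei [11, Theorem 1.1]: if $t\ge1$ and $b\le1/(2\pi)$, then $\mathsf A_2$ minimizes $\sum_{q\in\Lambda}(|q|^2-b/t)e^{-\pi t|q|^2}$.

Differentiating Jacobi's identity $\theta_\Lambda(1/t)=t\,\theta_\Lambda(t)$ at $t=1$ shows that $\sum_{q\in\mathsf A_2}(2\pi t|q|^2-1)w_q$ vanishes at $t=1$. Since $(2a-1)e^{-a}$ decreases for $a\ge3/2$, this sum is nonpositive for $t\ge1$. That is, $\beta t\le1/(2\pi)$. The theorem of Luo and Wei with $b=\beta t$ now gives
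$$\tau(\Lambda)\ge\beta\,\Theta(\Lambda)\qquad\text{for all }\Lambda\in\mathcal L_2(1). \tag{5.4}$$

*The limit $r=0$.* Writing $y=r\omega$ with $|\omega|=1$, we see that $\Phi_{t,r}(\Lambda)$ extends smoothly to $r=0$, with
$$\Phi_{t,0}=\frac{2\pi^2\|T\|^2}\Theta\ge\frac{\pi^2\tau^2}\Theta\ge\pi^2\beta^2\,\Theta. \tag{5.5}$$
Equality holds at $\mathsf A_2$, which is therefore the unique minimizer of $\Phi_{t,0}$.

If $H\in\mathrm{Sym}_0$ has eigenvalues $\pm1$, averaging over the rotations of order 6 gives
$$\partial_s^2\,\Theta(e^{sH}\mathsf A_2)\big|_{s=0}=\sum_{q\ne0}2\pi t|q|^2\big(\pi t|q|^2-2\big)w_q>0.$$
By (5.5), the Hessian of $\Phi_{t,0}$ at $\mathsf A_2$ is also positive definite.

*Compactness.* By Jacobi's identity, $t\,\theta_\Lambda(t)$ is increasing. Hence $\sum w_q|q|^4\le C\theta_\Lambda(t/2)\le2C\Theta$. From $z\sin z\ge z^2-z^4/6$ and (5.4), we get
$$\int v\cdot y\;d\sigma_{2,r}\ge r^2(\pi\beta-Cr^2)\,\Theta.$$
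The Cauchy–Schwarz inequality and $u\le\Theta$ give $\Phi_{t,r}\ge c\,\Theta$ for small $r$. As $\Theta\to\infty$ when $\lambda_1\to0$, the competitors for small $r$ stay in a compact set.

Suppose now that competitors exist for a sequence $r_i\to0$, $t_i\to t$. Each limit point minimizes $\Phi_{t,0}$, so they converge to $\mathsf A_2$ up to isometry. But $H\mapsto\Phi_{t_i,r_i}(e^H\mathsf A_2)$ has zero gradient at $0$ and, for large $i$, is strictly convex on a fixed ball around $0$. This contradiction proves the existence of $R_0$.

*The upper bound.* For $L\in\{\mathbb Z^2,\mathsf A_2\}$, the Hessian of $y\mapsto\theta_{L+y}(\alpha)$ at $0$ is scalar, and
$$
\lim_{r\to0}\frac{\mathcal F^\alpha_{\sigma_{2,r}}(L)}{\pi^2\alpha^2r^2}=\frac1{\theta_L(\alpha)}\Big(\sum_{p\in L}(1-\pi\alpha|p|^2)e^{-\pi\alpha|p|^2}\Big)^2 .
$$
At $\alpha=1.05$, the terms with $|p|^2>5$ contribute less than $10^{-8}$. Summing the others, with five decimals, the limit is
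$$\frac{0.62978^2}{1.15319}<0.3441\ \text{ for }\mathbb Z^2,\qquad \frac{0.62563^2}{1.13309}>0.3453\ \text{ for }\mathsf A_2.$$
So $\mathsf A_2$ is not a minimizer for small $r$, and $\alpha_*(R)\le1.05$. $\square$

## 6. Non-overlapping fields and proof of Theorem 1.3

It suffices to treat $\mu=\sigma_{d,r}$, uniformly in $0<r\le R$. Here constants may depend on $d$ and $R$, the parameter $b=\pi\alpha$ is large, and $\lambda_1(L)\ge2R$. Sums run over nonzero lattice vectors. For $|y|=r$, put
$$e_p=e^{-b(|p|^2-2p\cdot y)}\le1,\qquad A=\sum_pe_p,\qquad Z=\sum_pe_p\,p.$$
Then
$$\mathcal Q_L^\alpha=b^2e^{-br^2}\,\frac{|(1+A)y-Z|^2}{1+A}.$$
Let $g_k(z)$ be the mean of $e^{z\omega_1}$ over the unit sphere of $\mathbb R^k$. It satisfies $g_d'(z)=z\,g_{d+2}(z)/d$. Expanding the square gives $\mathcal F^\alpha_{\sigma_{d,r}}(L)=b^2e^{-br^2}(r^2-\Delta(L))$, where
$$\Delta(L)=\sum_pf(|p|)-\mathcal N,\qquad \mathcal N=\int\frac{|Z|^2}{1+A}\,d\sigma_{d,r},\qquad f=f_0-f_1,$$
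$$f_0(s)=2rs\,e^{-bs^2}g_d'(2brs),\qquad f_1(s)=r^2e^{-bs^2}g_d(2brs).$$
We have to show that $\mathsf P$ is the unique minimizer of $\Delta$.

*Step 1: the pair potential.* For all $z>0$,
$$(\log g_k)'=1+O(1/z),\qquad(\log g_k)''=O(1/z^2),\qquad g_d/g_d'\le1+C/z.$$
These bounds are immediate for bounded $z$ and follow from Laplace's method for large $z$. For $s\ge2R$ and $i=0,1$, they give
$$\frac{f_1}{f_0}\le\frac14+\frac Cb,\qquad(\log f_i)'=-2b(s-r)+O(1),\qquad(\log f_i)''=-2b+O(1).$$
Since $s-r\ge s/2$, we have $f_i''=4b^2(s-r)^2(1+O(1/b))f_i$. Consequently,
$$
-3bs\le(\log f_0)'\le-\frac{bs}2,\qquad |f'|\le Cbs\,f_0,\qquad f''\ge\frac{b^2s^2}2f_0. \tag{6.1}
$$

*Step 2: localization.* Write $Z=\sum_{p\cdot y>0}\delta_p\,p$, where
$$\delta_p=e_p-e_{-p}\le\min(1,4b\,p\cdot y)\,e_p.$$
By the Cauchy–Schwarz inequality,
$$|Z|^2\le(2y\cdot Z)\sum_{p\cdot y>0}\frac{|p|^2\delta_p}{2p\cdot y}.$$
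In the last sum, the vectors with $2p\cdot y\le\frac78|p|^2$ contribute at most $\sum_p2b|p|^2e^{-b|p|^2/8}=o(1)$, uniformly in $L$. Any other $p$ satisfies
$$|p-2y|^2<4r^2-\tfrac34|p|^2\le\tfrac14\lambda_1(L)^2,$$
so there is at most one. It contributes at most $\frac87e_p\le\frac47(1+A)$, because $e_p\le\min(1,A)$.

The mean of $2y\cdot Z$ is $\sum_pf_0(|p|)$, so $\mathcal N\le(\frac47+o(1))\sum_pf_0(|p|)$. As $\frac34-\frac47>\frac16$, we get
$$\frac16\sum_pf_0(|p|)\le\Delta(L)\le\sum_pf_0(|p|). \tag{6.2}$$
With (6.1), this yields
$$\Delta(\mathsf P)\le Cf_0(\ell),\qquad \Delta(L)\ge\tfrac13f_0(\ell)\,e^{b(\ell^2-\lambda_1(L)^2)/4}.$$
By Lemma 2.1(c), any $L$ with $\Delta(L)\le\Delta(\mathsf P)$ is isometric to $e^{\tau Y/b}\mathsf P$, where $Y\in\mathrm{Sym}_0$, $\|Y\|=1$ and $0\le\tau\le K'$ for a constant $K'$. For large $b$, all lattices of this form satisfy $\lambda_1>2R$.

*Step 3: convexity in $\tau$.* For $p\in\mathsf P$, set $p_\tau=e^{\tau Y/b}p$ and $s_p=|p_\tau|$. Then
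$$b\,s_p'=\frac{p\cdot Yp}{|p|}+O(|p|/b),\qquad b^2s_p''=O(|p|).$$
By (6.1), $|\log(f_0(s_p)/f_0(|p|))|\le C|p|^2$. Also, for each fixed $C$ and large $b$,
$$\sum_{p}e^{C|p|^2}f_0(|p|)\le C'f_0(\ell).$$
The terms $f''(s_p)(s_p')^2$ are nonnegative. Keeping those with $p\in\mathsf S$ and using Lemma 2.1(b), we find
$$\partial_\tau^2\sum_pf(s_p)=\sum_p\big[f''(s_p)(s_p')^2+f'(s_p)s_p''\big]\ge\Big(c-\frac Cb\Big)f_0(\ell).$$

To estimate $\mathcal N$, write
$$A=\sum_pe^{-bs_p^2}\cosh(2b\,p_\tau\cdot y),\qquad Z=\sum_pp_\tau\,e^{-bs_p^2}\sinh(2b\,p_\tau\cdot y).$$
The first two $\tau$-derivatives of $b\,p_\tau\cdot y$ are $O(r|p|)$, and those of $bs_p^2$ are $O(|p|^2)$. Using $|\sinh z|\le|z|\cosh z$, we obtain for $0\le i\le2$
$$|\partial_\tau^iA|\le C\tilde A,\qquad|\partial_\tau^iZ|\le Cbr\tilde A,\qquad\tilde A:=\sum_{p}e^{C|p|^2}e_p,$$
where $e_p$ is evaluated at $\tau=0$. Since $e_p\le e^{-b(1-2R/\ell)|p|^2}$, we have $\tilde A\le Ce^{-cb}$. Hence
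$$|\partial_\tau^2\mathcal N|\le Cb^2r^2e^{-cb}\int\tilde A\,d\sigma_{d,r}=Cb^2e^{-cb}\sum_pe^{C|p|^2}f_1(|p|)\le Cb^2e^{-cb}f_0(\ell).$$

Thus $\tau\mapsto\Delta(e^{\tau Y/b}\mathsf P)$ is strictly convex on $[0,K']$. Its derivative at $0$ vanishes by Lemma 2.1(a), which completes the proof. $\square$

## 7. Volume-stationary lattices and proof of Proposition 1.4

The first assertion is a classical observation of Venkov (see [7, Chapter 18]). The theta series of an even unimodular lattice of rank 24, weighted by a harmonic quadratic form, is a cusp form of weight 14 and therefore vanishes. This means that every layer is a 2-design.

For the second assertion, let $\Gamma_1=\mathsf E_8\oplus\mathsf E_8$, $\Gamma_2=\mathsf D_{16}^+$ and
$$\Lambda_i(s)=e^{2s}\mathsf E_8\oplus e^{-s}\Gamma_i.$$
These lattices have covolume one, and $\Lambda_i(s)^*=\Lambda_i(-s)$. The uniform probability measure on $B_R$ is $\sigma_{26,R}$. For large $t$, expanding $1/u$ in (2.1) gives
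$$
\bar R^2\,\Phi_{t,R}(\Lambda)=\sum_{k\ge2}(-1)^{k-1}\sum_{q_1,\dots,q_k\in\Lambda\setminus\{0\}}(q_1\cdot q_2)\,w_{q_1}\cdots w_{q_k}\;j_{26}(R|q_1+\dots+q_k|),
$$
and this series can be differentiated termwise in $s$. Each term depends only on $s$ and on the Gram matrices of the $\mathsf E_8$-components and of the $\Gamma_i$-components of the $q_j$.

By the theorem of Igusa [9] and Kneser [10], every Gram matrix of rank at most 3 is realized by the same number of tuples in $\Gamma_1$ and in $\Gamma_2$. In the difference between $\Lambda_2$ and $\Lambda_1$, only tuples whose $\Gamma_i$-components have rank at least 4 remain. At $s=0$ these satisfy $\sum|q_j|^2\ge10$, except for the quadruples of linearly independent roots of $\Gamma_i$.

The automorphism group of $\Lambda_1(0)=\mathsf E_8^3$ is irreducible, so this lattice is critical, as in Lemma 2.1(a). Therefore, as $t\to\infty$,
$$
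\bar R^2\,\partial_s\Phi_{t,R}(\Lambda_2(s))\big|_{s=0}=-16\pi t\,e^{-8\pi t}\Big(\sum_{m\le20}b_m\,j_{26}(R\sqrt m)+O(1/t)\Big). \tag{7.1}
$$
Here $b_m$ is the sum of $q_1\cdot q_2$ over the independent quadruples of roots of $\Gamma_2$ with $|q_1+\dots+q_4|^2=m$, minus the same sum for $\Gamma_1$.

The value $m=20$ occurs exactly when all six inner products equal 1. Choosing the roots successively, we count $480\cdot56\cdot27\cdot16$ such quadruples in $\Gamma_1$.

In $\Gamma_2$, whose roots are the vectors $\pm e_i\pm e_j$, there are $480\cdot56$ choices for $(q_1,q_2)$. By symmetry we may take $q_1=e_1+e_2$ and $q_2=e_1+e_3$. The choice $q_3=e_2+e_3$ admits no $q_4$. Each of the 26 choices $q_3=e_1\pm e_j$, $j\ge4$, admits 24. Hence
$$b_{20}=480\cdot56\cdot(624-432)\ne0.$$

The Taylor coefficient of $R^{2k}$ in $\sum_mb_m\,j_{26}(R\sqrt m)$ is a nonzero multiple of $\sum_mb_mm^k$, and so is nonzero for large $k$. This entire function of $R$ thus has a discrete set of zeros. For every other $R$, the derivative (7.1) is nonzero for all large $t$. $\square$
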